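# Differential Privacy and Byzantine Resilience in SGD: In High Dimension, Resilience Is Free

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the leading term of the training error of distributed Stochastic Gradient Descent (SGD) when gradients carry Gaussian privacy noise and some workers are Byzantine. Guerraoui, Gupta, Pinot, Rouault and Stephan (PODC 2021) showed that, for strongly convex costs, this error grows linearly with the model size $d$. Later work reduced the coefficient of $d$, but it still grows with the condition number and deteriorates as the Byzantine fraction approaches one half. We show that, for large models, Byzantine workers do no more harm than silent ones. Our aggregation rule runs in polynomial time and leaves the workers unchanged. It tolerates any Byzantine minority, and any number of Byzantine workers if one worker is trusted. Its cumulative error attains the Cramér–Rao bound of the honest workers, including the constant, and its final error is within a factor $4+o(1)$ of that bound. For costs with a Lipschitz Hessian, a two-stage variant asymptotically attains the exact constant for the final error too.

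## 1 Introduction

Large machine learning models are often trained by $n$ workers that send stochastic gradients to a parameter server. The raw data stays with the workers, but two threats remain.

**Byzantine Gradients.** Up to $f$ workers may send arbitrary vectors. One such worker can control the average, so the server needs a robust gradient aggregation rule (GAR) [5].

**Data Privacy.** Gradients reveal information about the samples behind them. To obtain $(\epsilon,\delta)$-differential privacy (DP) against the server, each worker adds Gaussian noise to every coordinate. With batches of size $b$, its variance $s^2$ is of order $\log(1/\delta)/(b\epsilon)^2$.

**Problem Statement.** The main theorem of Guerraoui et al. [1] gives the error rate $\Theta(ds^2/T)$ after $T$ steps on a $\lambda$-strongly convex cost. It assumes a GAR that is $(\alpha,f)$-Byzantine resilient at every step, and it leaves open the dependence on $n$, $f$ and the condition number $\kappa$. Allouah et al. [2, 3] construct algorithms for $f<n/2$ in which the term that depends on $d$ is

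$$O\left(\kappa\Big(1+\frac{fn}{(n-2f)^2}\Big)\frac{ds^2}{\lambda nT}\right).$$

At $n=2f+1$, this is worse than the error of a single honest worker. On the other hand, for a server that is told which $h\ge n-f$ workers are honest, the Cramér–Rao bound is $ds^2/(2\lambda hT)$. We ask how much of this gap is really due to the Byzantine workers.

**Contributions.** For large models, none of it is. We assume that the server knows a set of workers, the *jury*, in which honest workers are a strict majority. The jury can be all the workers if $f<n/2$, or a single trusted worker for any $f\le n-1$. Jurors add the same privacy noise as everyone else, and the adversary sees their messages.

We first construct a GAR and analyze it without any convexity assumption.

**Proposition (Informal).** *Summed over the training, the output of the GAR is as well aligned with the true gradient as the average momentum of the honest workers, up to lower-order terms.*

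We then turn to strongly convex costs.

**Theorem (Informal).** *For large $d$ and $T$, the following hold under every attack.*

1. *The final error is at most $(2+o(1))\,ds^2/(\lambda hT)$.*
2. *For $T\gg T_0$ with $T_0$ large, the errors of steps $T_0,\dots,T$ sum to at most $(1+o(1))\frac{ds^2}{2\lambda h}\log\frac{T}{T_0}$.*
3. *If the Hessian is Lipschitz and equals $\Gamma$ at the minimum, a two-stage variant has final error at most $(1+o(1))\,s^2\operatorname{tr}(\Gamma^{-1})/(2hT)$.*

*The constants in 2 and 3 are optimal, even for a server that knows who is honest.*

Here $h$ is the actual number of honest workers, which the server does not know. If $f<n/2$ or $h=n-f$, and $b,\epsilon,\delta$ are fixed, then "large $d$" in 1 and 2 means $d\gg n\log^2(nT)$.

## 2 Background

Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

### 2.1 The Distributed SGD Model

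The goal is to minimize $Q(w)=\mathbb E_{x\sim\mathcal D}\,Q(w,x)$ over $\mathbb R^d$. In step $t$, the server broadcasts a model $w_t$. Each honest worker $i$ draws $b$ fresh samples from $\mathcal D$ and replies with

$$o^i_t=\frac1b\sum_{j=1}^b\nabla Q(w_t,x^{i,j}_t)+\mathcal N(0,s^2I_d)=g_t+\xi^i_t,\qquad g_t=\nabla Q(w_t).$$

Sample gradients are unbiased, and all samples and Gaussian vectors are independent. A quantity indexed by $t$ is *predictable* if it is determined before these draws.

### 2.2 Byzantine SGD

The set $H$ of honest workers is fixed and unknown. The server knows a bound $f<n$ such that $h=|H|\ge n-f$, and we write $r=n/(n-f)$. A bar denotes an average over $H$, as in $\bar o_t=g_t+\bar\xi_t$.

The other workers may collude. They know $\mathcal D$, the algorithm and the whole past, and they see the honest messages of the current step before replying. They do not know future random draws. A missing message counts as $0$.

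The server knows a set $J$ of jurors with $|J\cap H|>|J|/2$. We use the jury in two ways.

- Given one number per juror, their median lies between two honest values.
- Given one vector per juror, their *center* is the vector among them that needs the smallest radius to cover a strict majority of the jurors. If all honest vectors are within $N$ of some point, the center is within $3N$ of that point. Indeed, its radius is at most $2N$, and its ball contains an honest vector.

### 2.3 Differential Privacy

**Assumption 1 (Bounded sensitivity).** For all $w$ and all data points $x,x'$, we have $\|\nabla Q(w,x)-\nabla Q(w,x')\|\le2G$.

This follows from the bound on sample gradients that calibrates the noise in [1]. Unlike that bound, it is compatible with strong convexity on all of $\mathbb R^d$. For $(\epsilon,\delta)\in(0,1)^2$, the choice

$$s=\frac{2G\sqrt{2\log(1.25/\delta)}}{b\epsilon}$$

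makes each message $(\epsilon,\delta)$-DP [6]. Each sample is used once, so the same guarantee covers a worker's whole transcript. Our error bounds hold for every $s>0$.

Let $\sigma\le 2G$ be a known bound on $\|\nabla Q(w,x)-\nabla Q(w)\|$, and put

$$V=ds^2+\sigma^2/b,\qquad v=s^2+\sigma^2/b.$$

Given the past, the honest noises are independent and centered. By Hoeffding's lemma they satisfy

$$\mathbb E\|\xi^i_t\|^2\le V,\qquad \mathbb E\,e^{\langle y,\xi^i_t\rangle}\le e^{v\|y\|^2/2}\quad\text{for all }y. \tag{1}$$

Thus the noise is large in norm but small in any direction chosen in advance.

## 3 Amortized Byzantine Resilience under DP (General Setting)

We first explain why we do not seek a guarantee for each aggregation separately.

**Remark 1.** Suppose $f<n/2$ and the server sees one vector per worker, the honest ones being $\mathcal N(g,s^2I_d)$. Draw $g$ from a wide Gaussian prior, and let $\hat g$ be its posterior mean given $n-2f$ fixed honest vectors. Let the $f$ Byzantine workers imitate honest ones with mean $g'=2\hat g-g$. The roles of $g$ and $g'$ are symmetric. Hence, for one of the two choices of the Byzantine set, the mean squared error is at least $\frac14\mathbb E\|g-g'\|^2$. This tends to $ds^2/(n-2f)$ as the prior widens. See [7] for a study of this estimation problem.

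This attack needs the honest noise to be known before $g'$ is chosen. Our rule therefore learns a linear combination of the workers' *past* messages, and tests each worker on *fresh* noise.

**Parameters.** Fix $\theta\in(0,10^{-4}]$, a number $\kappa\ge1$, a number $A_0>0$, and weights $0<a_1\le\dots\le a_T\le1$. Define

$$A_t=A_{t-1}+a_t,\quad \beta_t=\frac{a_t}{A_t},\quad \tilde a_t=a_t(1-\beta_t),\quad \omega=\max_t a_t\beta_t,\quad S=\sum_{t=1}^T a_t\beta_t,$$

$$\ell=4\log(2nT),\quad \eta=\frac{\theta}{n\ell\,(v+r\kappa V\omega)},\quad \eta_t=\eta\tilde a_t,\quad \rho_t^2=\frac{6V\ell\,a_t}{A_{t-1}}.$$

**The Aggregation Rule.** The server keeps a momentum $m^i_t$ for each worker, a set $I_t$ of active workers, and a symmetric $2n\times2n$ matrix $\Lambda_t$. Initially $m^i_1=0$, $I_1=\{1,\dots,n\}$ and $\Lambda_1=0$. Step $t$ has five parts.

1. **Clip.** Let $\Pi_t$ be the projection onto the ball of radius $4\rho_t$ around the center of $(m^k_t)_{k\in J}$. Let $P_t$ be the $d\times n$ matrix with columns $p^j_t=\Pi_t(m^j_t)-\Pi_t(0)$.

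2. **Aggregate.** Compute, in $n\times n$ blocks,
$$W_t=\frac{\exp\Lambda_t}{1+\operatorname{tr}\exp\Lambda_t}=\begin{pmatrix}*&X_t\\X_t^\top&Y_t\end{pmatrix}.$$
The *share* of worker $i$ is $e^i_t=2\sum_jX_t(i,j)\,p^j_t$. The output of the rule is
$$F_t=\Pi_t(0)+\frac1{n-f}\sum_{i\in I_t}e^i_t.$$

3. **Query.** Broadcast a model $w_t$, receive the messages, and set $m^i_{t+1}=(1-\beta_t)m^i_t+\beta_to^i_t$ for all $i$.

4. **Audit.** Define the seminorm $|y|_t=(y^\top P_tY_tP_t^\top y)^{1/2}$ and the numbers
$$q_t=\operatorname{tr}(P_tY_tP_t^\top),\qquad \phi^{k,i}_t=\sum_{t'\le t}\eta_{t'}\langle o^k_{t'},e^i_{t'}\rangle,\qquad \tau^i_t=\frac1n+\frac{n\ell v}2\sum_{t'\le t}\eta_{t'}^2\|e^i_{t'}\|^2.$$
Let $I_{t+1}$ consist of the workers $i\in I_t$ that pass both tests
$$|o^i_t|_t\le\operatorname*{med}_{k\in J}|o^k_t|_t+4\sqrt{v\ell q_t},\qquad \phi^{i,i}_t\le\operatorname*{med}_{k\in J}\phi^{k,i}_t+2\tau^i_t.$$
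The medians use all jurors, active or not.

5. **Learn.** Define the $n\times n$ matrix $L_t$ by $L_t(i,j)=\eta_t\langle o^i_t,p^j_t\rangle$ if $i\in I_{t+1}$, and $L_t(i,j)=0$ otherwise. Set
$$K_t=160\,n\ell v\,\eta_t^2P_t^\top P_t,\qquad B_t=\begin{pmatrix}I&L_t\\L_t^\top&L_t^\top L_t+(I+K_t)^{-1}\end{pmatrix},\qquad \Lambda_{t+1}=\Lambda_t+\log B_t.$$

The matrix $B_t$ is always positive definite. A step takes $O(n^2d+n^3)$ arithmetic operations and two eigendecompositions of size $2n$.

**Proposition 1.** *Suppose Assumption 1 holds, and let $(w_t)$ be any predictable sequence. There are a random variable $Z\ge0$ with $\mathbb EZ\le1152\,\theta VS/h$ and an event of probability at least $1-9n^2Te^{-\ell}$ on which no honest worker is removed and*

$$\sum_t\tilde a_t\langle g_t,\bar m_t-F_t\rangle\le\theta\sum_t\tilde a_t\Big(\frac{1921}{\kappa}\|g_t\|^2+161\|\bar m_t\|^2\Big)+Z+\frac{Cr\ell^2}{\theta}(v+r\kappa V\omega).$$

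**Sketch of proof.** We bound $\log(1+\operatorname{tr}\exp\Lambda_{T+1})$ from both sides. For the lower bound, we evaluate $\Lambda_{T+1}$ on the indicator vector of $H$. This measures the alignment of $\bar m_t$ with the gradient, and the form of $B_t$ keeps the Byzantine rows of $L_t$ out of the estimate. In the upper bound, worker $i$ contributes $\eta_t\langle o^i_t,e^i_t\rangle$ and a quadratic term. The audit lets us replace $o^i_t$ by $g_t$, even for a Byzantine worker, and the shares then add up to the output $F_t$. Each share is predictable, so the audit thresholds scale with $v$ rather than $V$. Appendix A gives the full proof. ∎

## 4 Learning with Byzantine Resilience and DP: The Strongly Convex Case

**Assumption 2 (Strong convexity).** $Q$ is $\lambda$-strongly convex.

**Assumption 3 (Smoothness).** $\nabla Q$ is $\mu$-Lipschitz.

Let $w^*$ be the minimizer of $Q$ and $Q^*=Q(w^*)$. The server runs the rule of Section 3 with $\kappa=\mu/\lambda$. From an arbitrary point $c_1$, it sets

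$$w_t=c_t-F_t/\lambda,\qquad c_{t+1}=(1-\beta_t)c_t+\beta_tw_t. \tag{2}$$

Since $F_1=0$, we have $w_1=c_1$. If $F_t$ were equal to $\bar m_t$, then (2) would be SGD on the honest average with learning rate $\beta_t/\lambda$. For an integer $1\le T_0\le T$, we use

$$t_0=\lceil2\kappa/\theta\rceil,\qquad a_t=\frac{\min(t,T_0)+t_0}{T_0+t_0},\qquad A_0=\frac{t_0(t_0+1)}{2(T_0+t_0)}. \tag{3}$$

Let $D\ge\|w_1-w^*\|$. The server does not need to know $D$.

**Theorem 1.** *Suppose Assumptions 1–3 hold, and define*

$$\mathcal R(T_0)=\frac{Cr\ell^2}{\theta\lambda}\Big(v+\frac{r\kappa V}{T_0}\Big)+\frac{C\lambda\kappa^2D^2}{\theta^2T_0}.$$

*For every $f<n$, every jury with an honest majority and every attack, the algorithm (2)–(3) has the following guarantees.*

*(a) With $T_0=T$, the model $\hat w=\sum_ta_tw_t/\sum_ta_t$ satisfies*

$$\mathbb E[Q(\hat w)-Q^*]\le(1+C\theta)\frac{2V}{\lambda hT}+\frac{\mathcal R(T)}T.$$

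*(b) For every $T_0\le T$,*

$$\sum_{t=T_0}^T\mathbb E[Q(w_t)-Q^*]\le(1+C\theta)\frac V{2\lambda h}\Big(3+\log\frac T{T_0}\Big)+\mathcal R(T_0).$$

**Sketch of proof.** We follow the point $c_t-\bar m_t/\lambda$, which the server cannot compute. Its distance to $w^*$ obeys the usual SGD recursion, with an extra term proportional to $\langle g_t,\bar m_t-F_t\rangle$. Proposition 1 bounds the sum of these terms. Smoothness and strong convexity absorb the terms of that bound that carry a factor $\theta$. Appendix B gives the full proof. ∎

The constant $2$ in (a) is the one in the classical bound for SGD without faults [8]. With slightly more regularity, the final error can be determined exactly. In the next result, the server may send different models to different workers.

**Theorem 2.** *Suppose Assumptions 1–3 hold, and $\nabla^2Q$ exists and is Lipschitz near $w^*$. Let $\Gamma=\nabla^2Q(w^*)$. For every $f<n$, every jury with an honest majority and every $\vartheta\in(0,1]$, there is a polynomial-time protocol, which knows neither $\Gamma$ nor $h$, such that under every attack*

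$$\limsup_{T\to\infty}\;T\,\mathbb E[Q(\hat w)-Q^*]\le(1+\vartheta)\frac{s^2\operatorname{tr}\Gamma^{-1}}{2h}+\frac{Crv\log^2(2nd\kappa)}{\vartheta\lambda}.$$

*The convergence is uniform over bounded translations of $Q$.*

**Sketch of proof.** The server first runs averaged SGD with each worker separately. The mean of the honest results is asymptotically efficient [9, 10]. It is unknown to the server, but it lies in the affine hull of all $n$ results. The server spends the remaining steps minimizing $Q$ over this hull by Theorem 1, in dimension less than $n$. Appendix C gives the full proof. ∎

The following lower bounds use standard arguments [27, 28] and are proved in Appendix D.

**Proposition 2.** *Let $0<D\le G/\mu$. Consider instances that satisfy Assumptions 1–3 and $\|w_1-w^*\|\le D$. Let $\hat w$ be the output of any server after $T$ steps, even one that sends different models to different workers.*

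*(a) For every symmetric $\Gamma$ with spectrum in $[\lambda,\mu]$, there is a prior, independent of $T$, on translations of a quadratic with Hessian $\Gamma$ such that, even with silent Byzantine workers,*

$$\mathbb E[Q(\hat w)-Q^*]\ge\frac{s^2\operatorname{tr}\Gamma^{-1}}{2h(T+t_1)},\qquad t_1=\frac{\pi^2ds^2}{h\lambda^2D^2}.$$

*(b) If $f\ge1$ and $T\ge v/(\lambda D)^2$, some instance and some admissible attack force $\mathbb E[Q(\hat w)-Q^*]\ge f^2v/(Cn^2\lambda T)$.*

To compare the bounds, suppose that

$$ds^2/v\gg hr\ell^2,\qquad T_0\gg hr^2\kappa\ell^2+h\mu^2D^2/V+t_1.$$

Note that $hr\le2n$ if $f<n/2$ or $h=n-f$, and that $v/s^2\le1+b\epsilon^2/(2\log(1.25/\delta))$. Letting $\theta$ tend to $0$ slowly gives $V\sim ds^2$ and $\mathcal R(T_0)=o(V/(\lambda h))$.

By Proposition 2(a) with $\Gamma=\lambda I$, Theorem 1(a) is then optimal within a factor $4+o(1)$. If also $T\gg T_0$, summing the lower bound over the steps shows that the minimax cumulative error is

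$$(1+o(1))\,\frac{4G^2d\log(1.25/\delta)}{\lambda\,h\,b^2\epsilon^2}\,\log\frac T{T_0}.$$

Likewise, Theorem 2 matches Proposition 2(a) up to a factor $1+o(1)$ when $\lambda s^2\operatorname{tr}\Gamma^{-1}\gg hrv\log^2(2nd\kappa)$.

A condition on the dimension is necessary. When $f$ and $n-f$ are both of order $n$, Proposition 2(b) shows that attacks force an error of larger order than $ds^2/(\lambda nT)$ if $ds^2/v\ll n$. In this range, our threshold $ds^2/v\gg n\ell^2$ is tight up to $\ell^2$.

**Table 1.** Coefficient of $ds^2/(\lambda T)$ in the final error.

| Result | Byzantine workers | Coefficient | At $n=2f+1$, $h=f+1$ |
|---|---|---|---|
| Guerraoui et al. [1] | resilient GAR assumed | $\kappa$ times a GAR-dependent factor | unspecified |
| Alistarh et al. [4], for bounded noise of the same norm | $f<n/2$ | $\tilde O(1/n+f^2/n^2)$ | $\tilde O(1)$ |
| Allouah et al. [2, 3] | $f<n/2$ | $O\big(\kappa/n+\kappa f/(n-2f)^2\big)$ | $O(\kappa n)$ |
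| Theorem 1 | $f<n/2$, or any $f$ with a trusted worker | $(2+o(1))/h$ | $\le(4+o(1))/n$ |
| Theorem 2 | same | $\le(1+o(1))/(2h)$ | $\le(1+o(1))/(n+1)$ |
| Lower bound | silent | $(1-o(1))/(2h)$ | $(1-o(1))/(n+1)$ |

**Remark 2.** For $1\le f\le n/3$, bucketing [11] reduces the remainder. Average the messages within $3f$ fixed groups of size $k=\lfloor n/(3f)\rfloor$, and let all groups be jurors. A fully honest group acts as one worker with batch size $kb$ and noise variance $s^2/k$. Apply Theorem 1(a) with $\theta=10^{-4}$ to the groups, or directly to the workers if $f>n/3$. For all $1\le f<n/2$, this gives

$$\mathbb E[Q(\hat w)-Q^*]\le\frac C{\lambda nT}\Big(V+f\ell^2\Big(v+\frac{\kappa V}T\Big)\Big)+\frac{C\lambda\kappa^2D^2}{T^2}.$$

## 5 Related Work

Without Byzantine workers, private learning with an untrusted server is studied by Lowy and Razaviyayn [12]. The efficiency of averaged SGD is due to Polyak and Juditsky [9], and the averaging of separate runs is analyzed in [10]. The first stage of Theorem 2 follows these works.

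On the Byzantine side, Alistarh et al. [4] introduced the removal of workers whose cumulative statistics stray from the median. Our audit uses this idea. Their thresholds scale with the norm of the noise, whereas ours are set along learned directions. Aggregating momentums comes from [13]. Trusted data is a known way to survive a Byzantine majority [14], and it has been used to learn aggregation weights [16, 17]. The closest high-dimensional result of this kind is by Liu et al. [15]. They hide the trusted data from the adversary, and their per-step error has a term of order $r\,dv/(n-f)$ in our notation. Our leading term has no factor $r$, and nothing is hidden.

Christiano [18, 19] showed, in other online problems, that honest users can do nearly as well as if they knew each other. From [18] we take the idea of treating the honest set as a low-rank comparator in online matrix learning. Our update is a form of matrix multiplicative weights [20], with a logarithmic increment as in the Prod algorithm [21].

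For the two threats together, the closest works are [1], [2] and [3]. The bound quoted from [3] is its strongly convex convergence theorem with no correlated noise and no heterogeneity. The analyses in [2, 3] also cover heterogeneous data, which ours does not, and their dimension-free term has no factor $\ell^2$. Xiang et al. [22] use the privacy noise to reject attacks and report good accuracy under a Byzantine majority. More recent work addresses weaker assumptions [23], user-level DP with a trusted server [24], and univariate means with corruption before privatization [25]. We know of no earlier result that obtains the optimal constant under attack.

## 6 Concluding Remarks

The linear dependence on $d$ found in [1] is a cost of the privacy noise alone. For large models, the server can attain the statistical limit of the honest workers, provided it knows one set of workers with an honest majority.

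Our results have limits. They assume a common data distribution and a fixed Byzantine set, and optimality refers to the Gaussian mechanism of [1]. The constants in the lower-order terms are large, and we report no experiments. A factor $4$ remains open for the final error when the Hessian is not regular. The dimension-free term is shown to be tight, up to $\ell^2$, only when $f$ and $n-f$ are comparable.

## Appendix A. Proof of Proposition 1

Let $m^\circ_t=A_{t-1}^{-1}\sum_{t'<t}a_{t'}g_{t'}$ be the noise-free momentum, and let $N_t=\max_{i\in H}\|m^i_t-m^\circ_t\|$. The quantities $P_t$, $W_t$, $e^i_t$, $q_t$ and $F_t$ are predictable.

**Lemma 1.** *Let $i\in H$.*

*(i) For predictable vectors $y_t$ and a fixed $\nu>0$, with probability at least $1-e^{-\ell}$,*
$$\sum_{t'\le t}\langle\xi^i_{t'},y_{t'}\rangle\le\frac{\nu v}2\sum_{t'\le t}\|y_{t'}\|^2+\frac\ell\nu\quad\text{for all }t.$$
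*The same holds for $\bar\xi$, with $v/h$ in place of $v$.*

*(ii) $\Pr(|\xi^i_t|_t^2>4v\ell q_t)\le\sqrt2\,e^{-\ell}$.*

*(iii) $\Pr(\|m^i_t-m^\circ_t\|^2>x\rho_t^2)\le4e^{-x\ell}$ for all $x>0$.*

*Proof.* (i) By (1), $\exp\big(\nu\sum\langle\xi,y\rangle-\frac{\nu^2v}2\sum\|y\|^2\big)$ is a nonnegative supermartingale that starts at $1$. By Ville's inequality, it ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.

(ii) Let $M\succeq0$ have trace $1$, and let $\zeta$ be an independent standard Gaussian vector. By (1), and then Jensen's inequality over the eigenvalues of $M$,
$$\mathbb E\,e^{\xi^\top M\xi/(4v)}=\mathbb E\,e^{\langle M^{1/2}\zeta,\xi\rangle/\sqrt{2v}}\le\mathbb E\,e^{\zeta^\top M\zeta/4}\le\sqrt2.$$
Condition on the past, take $M=P_tY_tP_t^\top/q_t$, and apply Markov's inequality. The case $q_t=0$ is trivial.

(iii) The difference is $\sum_{t'<t}(a_{t'}/A_{t-1})\xi^i_{t'}$. The squares of its coefficients sum to at most $\chi=a_t/A_{t-1}$. By the argument of (ii) with $M=I/d$, its Gaussian part has squared norm at most $4ds^2\chi x\ell$, except with probability $\sqrt2e^{-x\ell}$.

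For the sampling part, we use Pinelis' inequality [26, Theorem 3.5]: a Euclidean martingale that starts at $0$ and has increments bounded by $c_j$ has norm above $u$ with probability at most $2\exp(-u^2/(2\sum c_j^2))$. With one increment per sample, the squared norm is at most $2(\sigma^2/b)\chi x\ell$, except with probability $2e^{-x\ell}$. By Cauchy–Schwarz, the sum of the two parts has squared norm at most $6V\chi x\ell=x\rho_t^2$. ∎

**Lemma 2.** *Let $L$ be any $n\times n$ matrix, let $0\preceq K\preceq I$, and build $B$ from them as in part 5 of the rule. For a unit vector $x$ and $u=(x,x)/\sqrt2$,*
$$u^\top(\log B)u\ge x^\top Lx-\tfrac32\|L^\top x\|^2-x^\top Kx.$$

*Proof.* We have
$$B=\begin{pmatrix}I&0\\L^\top&I\end{pmatrix}\begin{pmatrix}I&0\\0&(I+K)^{-1}\end{pmatrix}\begin{pmatrix}I&L\\0&I\end{pmatrix}.$$
With $y=L^\top x$, this gives $2u^\top B^{-1}u=1+(x-y)^\top(I+K)(x-y)$. Since $\log B\succeq I-B^{-1}$,
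$$u^\top(\log B)u\ge x^\top y-\tfrac12\|y\|^2-\tfrac12(x-y)^\top K(x-y).$$
Finally, $\frac12(x-y)^\top K(x-y)\le x^\top Kx+\|y\|^2$. ∎

**Step 1: deterministic bounds.** Each column of $P_t$ has norm at most $8\rho_t$, and $\tilde a_t\rho_t^2=6V\ell a_t\beta_t$. Hence
$$\tilde a_t\|P_t\|_F^2\le384\,n\ell Va_t\beta_t,\qquad \eta_t\|P_t\|_F^2\le\frac{384\,\theta}{r\kappa},\qquad n\ell v\eta\le\theta. \tag{4}$$
In particular, $\|K_t\|\le160\cdot384\,\theta^2\le1$.

Since $0\preceq W_t\preceq I$, we have $W_t^2\preceq W_t$. The lower right block of this inequality gives $X_t^\top X_t\preceq Y_t$. Therefore
$$\sum_{i=1}^n\|e^i_t\|^2=4\operatorname{tr}(P_tX_t^\top X_tP_t^\top)\le4q_t,\qquad q_t\le\|P_t\|_F^2. \tag{5}$$

**Step 2: the good event.** Let $\mathcal E$ be the event that, for all $t\le T$, all $k\in H$ and all $i\le n$,
$$N_t\le\rho_t,\qquad |\xi^k_t|_t\le2\sqrt{v\ell q_t},\qquad \Big|\sum_{t'\le t}\eta_{t'}\langle\xi^k_{t'},e^i_{t'}\rangle\Big|\le\tau^i_t,$$
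and that
$$-\sum_t\tilde a_t\langle\bar\xi_t,\bar p_t\rangle\le\theta\sum_t\tilde a_t\|\bar p_t\|^2+\frac{v\ell}{2\theta h}. \tag{6}$$
Apply Lemma 1, with $\nu=n\ell$ for the third condition and $\nu=2\theta h/v$ for (6). A union bound gives
$$\Pr(\mathcal E^c)\le(4nT+\sqrt2nT+2n^2+1)e^{-\ell}\le9n^2Te^{-\ell}.$$
We now work on $\mathcal E$.

The center of the jury is within $3\rho_t$ of $m^\circ_t$, so $\Pi_t$ fixes every honest momentum and their mean. As projections are nonexpansive,
$$\bar p_t=\bar m_t-\Pi_t(0),\qquad\|\bar p_t\|\le\|\bar m_t\|. \tag{7}$$

The first median in the audit is within $2\sqrt{v\ell q_t}$ of $|g_t|_t$. The second is within $\tau^i_t$ of $\sum_{t'\le t}\eta_{t'}\langle g_{t'},e^i_{t'}\rangle$. Thus honest workers always pass both tests.

Moreover, every $i\in I_{t+1}$ has $|o^i_t|_t\le|g_t|_t+6\sqrt{v\ell q_t}$ and therefore satisfies
$$|o^i_t|_t^2\le2q_t\|g_t\|^2+72v\ell q_t,\qquad\sum_{t'\le t}\eta_{t'}\langle o^i_{t'}-g_{t'},e^i_{t'}\rangle\le3\tau^i_t. \tag{8}$$
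Apply the second inequality to each worker at the last step that it passes, if there is one. Summing over the workers and using (5),
$$\sum_t\eta_t\sum_{i\in I_{t+1}}\langle o^i_t-g_t,e^i_t\rangle\le3+6n\ell v\sum_t\eta_t^2q_t. \tag{9}$$

**Step 3: upper bound on the potential.** Let $\Phi_t=1+\operatorname{tr}\exp\Lambda_t$. The Golden–Thompson inequality states that $\operatorname{tr}e^{M+M'}\le\operatorname{tr}(e^Me^{M'})$ for symmetric $M,M'$. It gives
$$\Phi_{t+1}\le1+\operatorname{tr}(e^{\Lambda_t}B_t)=\Phi_t\big(1+\operatorname{tr}(W_t(B_t-I))\big).$$
Since $0\preceq K_t\preceq I$, we have $(I+K_t)^{-1}\preceq I-K_t/2$. Hence
$$\operatorname{tr}(W_t(B_t-I))\le\sum_{i\in I_{t+1}}\big(\eta_t\langle o^i_t,e^i_t\rangle+\eta_t^2|o^i_t|_t^2\big)-80\,n\ell v\eta_t^2q_t.$$
Sum over $t$ and use (8) and (9). The terms $n\ell v\eta_t^2q_t$ have total coefficient $6+72-80<0$, so
$$\log\Phi_{T+1}\le\log(2n+1)+3+\sum_t\Big(\eta_t\sum_{i\in I_{t+1}}\langle g_t,e^i_t\rangle+2n\eta_t^2q_t\|g_t\|^2\Big). \tag{10}$$

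**Step 4: lower bound on the potential.** Take $x=\mathbf 1_H/\sqrt h$ and $u=(x,x)/\sqrt2$. Since $h\ge n-f$,
$$\log\Phi_{T+1}\ge\max\{0,u^\top\Lambda_{T+1}u\}\ge\frac{n-f}h\,u^\top\Lambda_{T+1}u.$$
All honest workers are active, so $L_t^\top x=\sqrt h\,\eta_tP_t^\top\bar o_t$. Also $P_tx=\sqrt h\,\bar p_t$. Lemma 2 yields
$$\log\Phi_{T+1}\ge(n-f)\sum_t\Big(\eta_t\langle\bar o_t,\bar p_t\rangle-\tfrac32\eta_t^2\|P_t^\top\bar o_t\|^2-160\,n\ell v\eta_t^2\|\bar p_t\|^2\Big). \tag{11}$$

**Step 5: conclusion.** Define $Z=3\eta\sum_t\tilde a_t\|P_t^\top\bar\xi_t\|^2$ on the whole probability space. Given the past, $\|P_t^\top\bar\xi_t\|^2$ has mean at most $v\|P_t\|_F^2/h$. So (4) gives $\mathbb EZ\le1152\,\theta VS/h$.

Combine (10) and (11), and divide by $\eta(n-f)$. We use $\|P_t^\top\bar o_t\|^2\le2\|P_t\|_F^2\|g_t\|^2+2\|P_t^\top\bar\xi_t\|^2$, and the bound $(2r+3)\eta_t\|P_t\|_F^2\le1920\,\theta/\kappa$ from (4). This gives
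$$\sum_t\tilde a_t\Big(\langle\bar o_t,\bar p_t\rangle-\frac1{n-f}\sum_{i\in I_{t+1}}\langle g_t,e^i_t\rangle\Big)\le\theta\sum_t\tilde a_t\Big(\frac{1920}\kappa\|g_t\|^2+160\|\bar p_t\|^2\Big)+Z+\frac{\ell+3}{\eta(n-f)}. \tag{12}$$

By (7), $\bar m_t-F_t=\bar p_t-\frac1{n-f}\sum_{i\in I_t}e^i_t$. So the sum in Proposition 1 equals the left side of (12), plus the left side of (6), plus a term from the $n_t=|I_t\setminus I_{t+1}|$ workers removed in each step. By (5), (4) and $\sum_tn_t\le n$, this last term is at most
$$\sum_t\frac{2\tilde a_t\|g_t\|\sqrt{n_tq_t}}{n-f}\le\sum_t\tilde a_t\Big(\frac\theta\kappa\|g_t\|^2+\frac{\kappa n_tq_t}{\theta(n-f)^2}\Big)\le\frac\theta\kappa\sum_t\tilde a_t\|g_t\|^2+\frac{384}{\eta(n-f)}.$$
Add the three bounds. The result follows from $\|\bar p_t\|\le\|\bar m_t\|$ and $\frac1{\eta(n-f)}=\frac{r\ell}\theta(v+r\kappa V\omega)$. ∎

## Appendix B. Proof of Theorem 1

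We first treat any weights with $\beta_t\le\theta/\kappa$. Write $\Delta_t=Q(w_t)-Q^*$ and
$$R=\sum_ta_t\Delta_t,\qquad R_0=\frac\lambda2A_0D^2,\qquad M=\frac1{2\lambda}\sum_t\tilde a_t\|\bar m_t-F_t\|^2,\qquad U=R_0+R+M.$$
Assumptions 2 and 3 give
$$\frac\lambda2\|w_t-w^*\|^2\le\Delta_t\le\langle g_t,w_t-w^*\rangle-\frac\lambda2\|w_t-w^*\|^2,\qquad\|g_t\|^2\le2\mu\Delta_t. \tag{13}$$
In particular, $\sum_t\frac{a_t\beta_t}{2\lambda}\|g_t\|^2\le\theta R$.

**Step 1: a descent inequality.** For any vectors $y_t$, set $z_1=w_1$ and $z_{t+1}=(1-\beta_t)z_t+\beta_t(w_t-y_t/\lambda)$. Expanding the square and using $A_t(1-\beta_t)=A_{t-1}$,
$$\begin{aligned}\frac\lambda2\big(A_t\|z_{t+1}-w^*\|^2-A_{t-1}\|z_t-w^*\|^2\big)={}&a_t\Big(\frac\lambda2\|w_t-w^*\|^2-\langle y_t,w_t-w^*\rangle\Big)\\&+\tilde a_t\Big(\langle y_t,w_t-z_t\rangle-\frac\lambda2\|w_t-z_t\|^2\Big)+\frac{a_t\beta_t}{2\lambda}\|y_t\|^2.\end{aligned}$$
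Summing over $t$,
$$\sum_ta_t\Big(\langle y_t,w_t-w^*\rangle-\frac\lambda2\|w_t-w^*\|^2\Big)+\frac\lambda2\sum_t\tilde a_t\|w_t-z_t\|^2\le R_0+\sum_t\Big(\tilde a_t\langle y_t,w_t-z_t\rangle+\frac{a_t\beta_t}{2\lambda}\|y_t\|^2\Big). \tag{14}$$
We use (14) with $y_t=0$, $y_t=\bar o_t$ and $y_t=g_t$. By (2), $\lambda(w_t-z_t)$ then equals $-F_t$, $\bar m_t-F_t$ and $m^\circ_t-F_t$, respectively.

**Step 2: the good event.** With $y_t=0$, (13) and (14) give $\sum_t\tilde a_t\|F_t\|^2\le2\lambda(R_0+R)$. Hence
$$\sum_t\tilde a_t\|\bar m_t\|^2\le4\lambda U. \tag{15}$$
With $y_t=\bar o_t$, they give
$$R+M\le R_0+\theta R+\frac1\lambda\sum_t\tilde a_t\langle g_t,\bar m_t-F_t\rangle+\Xi+\sum_t\langle\bar\xi_t,x_t\rangle, \tag{16}$$
where
$$\Xi=\sum_t\frac{a_t\beta_t}{2\lambda}\|\bar\xi_t\|^2,\qquad x_t=-a_t(w_t-w^*)+\frac{\tilde a_t}\lambda(\bar m_t-F_t)+\frac{a_t\beta_t}\lambda g_t.$$

The vectors $x_t$ are predictable, and (13) gives $\sum_t\|x_t\|^2\le12U/\lambda$. Apply Lemma 1(i) with $\nu=\theta\lambda h/(6v)$. Except with probability $e^{-\ell}$, the last sum in (16) is at most $\theta U+6v\ell/(\theta\lambda h)$. Let $\mathcal E'$ be the intersection of this event with $\mathcal E$. Its complement has probability at most $10n^2Te^{-\ell}\le(nT)^{-2}$.

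On $\mathcal E'$, insert Proposition 1 into (16), and use (13) and (15). The terms proportional to $\theta$ total at most $(1+3842+644+1)\theta U$. Therefore
$$(1-4500\,\theta)\,U\le2R_0+\Xi+\frac Z\lambda+\frac{Cr\ell^2}{\theta\lambda}(v+r\kappa V\omega).$$
Both $\Xi$ and $Z$ are nonnegative, and $\mathbb E\,\Xi\le VS/(2\lambda h)$. Since $\theta\le10^{-4}$,
$$\mathbb E[R\,\mathbf 1_{\mathcal E'}]\le(1+C\theta)\frac{VS}{2\lambda h}+\frac{Cr\ell^2}{\theta\lambda}(v+r\kappa V\omega)+CR_0. \tag{17}$$

**Step 3: the failure event.** Use (14) with $y_t=g_t$, together with
$$\langle g_t,m^\circ_t-F_t\rangle\le\frac{\|g_t\|^2}{8\kappa}+2\kappa\|m^\circ_t-F_t\|^2.$$
For every outcome, this gives
$$R\le2R_0+\frac{4\kappa}\lambda\sum_t\tilde a_t\|m^\circ_t-F_t\|^2. \tag{18}$$
By the property of the center and (5), we always have
$$\|m^\circ_t-F_t\|\le3N_t+4\rho_t+\frac{2\sqrt{nq_t}}{n-f}\le3N_t+20r\rho_t.$$
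By Lemma 1(iii), $\Pr(N_t^2>x\rho_t^2)\le4ne^{-x\ell}\le e^{-x}$ for $x\ge1$, so $\mathbb EN_t^4\le3\rho_t^4$. The sum in (18) therefore has $L^2$ norm at most $Cr^2\ell V\omega T$.

By Cauchy–Schwarz, the complement of $\mathcal E'$ contributes at most $2R_0+C\kappa r^2\ell V\omega/\lambda$ to $\mathbb ER$. Thus the bound (17) also holds for $\mathbb ER$.

**Step 4: the weights (3).** For $t\le T_0$, we have $A_t=\frac{(t+t_0)(t+t_0+1)}{2(T_0+t_0)}$. So $\beta_t=\frac2{t+t_0+1}\le\theta/\kappa$ and $a_t\beta_t\le2/T_0$.

For $t>T_0$, we have $a_t=1$, $\beta_t\le\beta_{T_0}$ and $\beta_t\le1/(t-T_0/2)$. Hence
$$\omega\le\frac2{T_0},\qquad S\le2+\log\Big(\frac{2T}{T_0}-1\Big),\qquad A_0\le\frac{9\kappa^2}{\theta^2T_0}.$$

Part (b) follows because $a_t=1$ for $t\ge T_0$. For part (a), $T_0=T$ gives $S\le2$ and $\sum_ta_t\ge T/2$. By convexity, $Q(\hat w)-Q^*\le2R/T$. ∎

## Appendix C. Proof of Theorem 2

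Here $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$. They are uniform over attacks and over bounded translations of $Q$. The assumptions imply, for all $w$,
$$\nabla Q(w)=\Gamma(w-w^*)+O(\|w-w^*\|^2). \tag{19}$$
Let $T_2=\lceil\vartheta T/2\rceil$ and $T_1=T-T_2$.

**Stage 1.** For $T_1$ steps, the server queries each worker $i$ at its own model $x^i_t$. It sets $x^i_1=w_1$ and $x^i_{t+1}=x^i_t-\gamma o^i_t$, with $\gamma=T^{-2/3}$. Let $y^i$ be the average of $x^i_t$ over $t_*\le t\le T_1$, where $t_*=\lceil T^{3/4}\rceil$.

Fix $i\in H$, and let $u_t=(\mathbb E\|x^i_t-w^*\|^4)^{1/2}$. Once $\gamma\le1/\mu$, an exact gradient step contracts the distance to $w^*$ by the factor $1-\gamma\lambda$. If $\mathbb E[Y\mid X]=0$, expanding the fourth power gives
$$\mathbb E\|X+Y\|^4\le\mathbb E\|X\|^4+8\,\mathbb E\big[\|X\|^2\|Y\|^2\big]+3\,\mathbb E\|Y\|^4\le\Big(\sqrt{\mathbb E\|X\|^4}+4\sqrt{\mathbb E\|Y\|^4}\Big)^2.$$
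The noise has a bounded fourth moment, so $u_{t+1}\le(1-\gamma\lambda)u_t+O(\gamma^2)$. Hence $u_t=O(\gamma)$ for $t\ge t_*$.

Let $\hat\xi^i$ be the average noise of worker $i$ over $t_*\le t\le T_1$. Averaging the updates over this range and using (19),
$$\big\|\Gamma(y^i-w^*)+\hat\xi^i\big\|_{L^2}=O\Big(\frac{\sqrt\gamma}{\gamma T}+\gamma\Big)=O(T^{-2/3}).$$
Noises from different workers or steps are orthogonal. Moreover,
$$\mathbb E\|\bar y-w^*\|^3\le\|\bar y-w^*\|_{L^2}\,\|\bar y-w^*\|_{L^4}^2=O(T^{-1/2}\gamma)=o(1/T).$$
Integrating (19) to expand $Q$ to second order, we obtain
$$\mathbb E[Q(\bar y)-Q^*]\le\frac{s^2\operatorname{tr}\Gamma^{-1}+\sigma^2/(b\lambda)+o(1)}{2hT_1},\qquad\mathbb E\|y^i-w^*\|^2\le\frac{V+o(1)}{\lambda^2T_1}. \tag{20}$$

**Stage 2.** Condition on Stage 1. Let $\mathcal S$ be the affine hull of $y^1,\dots,y^n$, and let $w_{\mathcal S}$ minimize $Q$ on $\mathcal S$. Since $\bar y\in\mathcal S$, we have $Q(w_{\mathcal S})\le Q(\bar y)$.

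The server splits the remaining steps into $T'=\lceil n^2\kappa^2d\rceil$ blocks of $k=\lfloor T_2/T'\rfloor$ steps. It keeps the model fixed within a block, averages each worker's messages over the block, and projects them onto the direction space of $\mathcal S$.

This simulates $T'$ steps of the model of Section 2 for the restriction of $Q$ to $\mathcal S$, with batch size $kb$ and noise variance $s^2/k$. The new noise parameters are $v'=v/k$ and $V'\le nv/k$. The server runs the algorithm of Theorem 1(a) with $\theta=10^{-4}$, starting from the center of $(y^j)_{j\in J}$.

Assumptions 2 and 3 give $\|\bar y-w_{\mathcal S}\|\le\sqrt\kappa\,\|\bar y-w^*\|$. So the initial distance $D'$ to $w_{\mathcal S}$ is at most $(4+\sqrt\kappa)\max_{i\in H}\|y^i-w^*\|$. By (20) and $V\le dv$, we have $\mathbb E[D'^2]\le C\kappa ndv/(\lambda^2T)$ for large $T$.

We also have $V'/h\le rv'$ and $r\kappa V'/T'\le v'$. For large $T$, Theorem 1(a) therefore gives
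$$\mathbb E[Q(\hat w)-Q(w_{\mathcal S})]\le\frac{Crv\log^2(2nT')}{\lambda kT'}+\frac{C\lambda\kappa^2\,\mathbb E[D'^2]}{T'^2}\le\frac{Crv\log^2(2nd\kappa)}{\vartheta\lambda T}.$$
Add the first bound in (20), and use $\lim T/T_1\le1+\vartheta$ and $\sigma^2/b\le v$. ∎

## Appendix D. Proof of Proposition 2

Translate so that $w_1=0$, and take $Q(w,x)=\frac12(w-x)^\top\Gamma(w-x)$ with data in the ball of radius $G/\|\Gamma\|$. Assumptions 1–3 hold. If an honest worker answers the query $w$ with $o$, then $\Gamma w-o$ does not depend on $w$. We call the sequence of these $T$ vectors its *record*. The server's view is a function of the records and of its own randomness.

**(a)** Let $\mathcal D$ be a point mass at $w^*$. In an eigenbasis of $\Gamma$, with eigenvalues $\lambda_j$, draw the coordinates of $w^*$ independently with density $a^{-1}\cos^2(\pi u/(2a))$ on $[-a,a]$, where $a=D/\sqrt d$.

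This prior has Fisher information $\pi^2d/D^2$ per coordinate. The honest records carry Fisher information $hT\lambda_j^2/s^2$ about coordinate $j$. The van Trees inequality [27] states that the Bayes mean squared error is at least the inverse of the sum of these two quantities. Thus
$$\mathbb E[Q(\hat w)-Q^*]\ge\sum_j\frac{\lambda_j/2}{hT\lambda_j^2/s^2+\pi^2d/D^2}\ge\frac{s^2\operatorname{tr}\Gamma^{-1}}{2h(T+t_1)}.$$

**(b)** Let $\Gamma=\lambda I$ and $q=f/(16n)$, and let $e$ be a unit vector. Consider two pairs of instances, each with minimizers $\pm\Delta e$.

- In the first pair, $\mathcal D$ is a point mass at $\pm\Delta e$, with $\Delta=qs/(\lambda\sqrt T)$. The two laws of a record have Kullback–Leibler divergence $2q^2$.
- In the second pair, the data equals $\frac\sigma{2\lambda}e$ with probability $(1\pm p)/2$ and $-\frac\sigma{2\lambda}e$ otherwise, where $p=q/(2\sqrt{bT})$. Then $\Delta=q\sigma/(4\lambda\sqrt{bT})$, and the divergence is at most $4p^2bT=q^2$.

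Take the pair with the larger $\Delta$. It satisfies $q^2v/(17\lambda^2T)\le\Delta^2\le D^2$. By Pinsker's inequality, the two laws $P_\pm$ of a record have total variation distance $u\le q$.

We now use the mixture argument of [28]. There are laws $P'_\pm$ such that
$$\frac{P_++uP'_+}{1+u}=\frac{P_-+uP'_-}{1+u}=\frac{\max(P_+,P_-)}{1+u}.$$
Make each worker Byzantine independently with probability $u/(1+u)$, and let it play a record drawn in advance from $P'_\pm$. The server's view then has the same law in both instances. In one of them, $\|\hat w-w^*\|\ge\Delta$ with probability at least $1/2$.

By Markov's inequality, more than $f$ workers are Byzantine with probability at most $1/16$. Similarly, the jury loses its honest majority with probability at most $1/8$. So for some fixed admissible Byzantine set, $\|\hat w-w^*\|\ge\Delta$ with probability at least $5/16$. The expected error is then at least $5\lambda\Delta^2/32$. ∎
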